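\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The exact step size threshold of a preconditioned second-order convex splitting algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and Sun proved that a preconditioned BDF2 and Adams--Bashforth splitting with extrapolation converges for the sum of a convex function and an $L$-smooth function when the step size satisfies $\delta t<1/(2L)$. The known energy estimates for the underlying scheme reach $2/(3L)$. We show that convergence holds for all level-bounded Kurdyka--\L ojasiewicz objectives, all positive semidefinite preconditioners and all extrapolation parameters in $[0,1]$ if and only if $\delta t<4/(3L)$. This is one case of an explicit threshold that accounts for the weight of the gradient extrapolation, the upper and lower curvature bounds of the smooth term, and a lower bound on the preconditioner. Below the threshold, a modified energy yields global convergence and local rates. Above it, under a condition satisfied by every weight $\omega\ge1/\sqrt2$, we construct semi-algebraic problems in dimension at most four on which the algorithm cycles.
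\end{abstract}

\paragraph{MSCodes.} 65K10, 65L06, 65F08, 90C26.

\section{Introduction}\label{sec:intro}

We study the composite problem
\begin{equation}\label{eq:problem}
\min_{u\in X}E(u)=H(u)+F(u)
\end{equation}
on a finite-dimensional Hilbert space $X$. The function $H$ is proper, closed and convex, while $F$ may be nonconvex and has a Lipschitz gradient $f=\nabla F$. Sparse regression with concave penalties and discretized phase-field energies have this form, and difference of convex algorithms with extrapolation are a common way to solve such problems \cite{WCP}.

Shen and Sun \cite{SS} built an algorithm for \eqref{eq:problem} on the implicit-explicit scheme that pairs the second-order backward differentiation formula (BDF2) with Adams--Bashforth extrapolation \cite{ARW}. Given a positive semidefinite preconditioning operator $M$ and the point $y^n=u^n+\beta_n(u^n-u^{n-1})$, it computes $u^{n+1}$ from
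\begin{equation}\label{eq:scheme}
\begin{aligned}
\mathbf 0\in{}&\frac{1}{2\delta t}(3u^{n+1}-4u^n+u^{n-1})+M(u^{n+1}-y^n)+\partial H(u^{n+1})\\
&+f(u^n)+\omega_n\bigl(f(u^n)-f(u^{n-1})\bigr).
\end{aligned}
\end{equation}
They call the method \textbf{BapDCA$_e$} when $\omega_n=1$, and \textbf{pUBC$_e$} in general. Suppose that $f$ is $L$-Lipschitz, $E$ is level-bounded, and an auxiliary function has the Kurdyka--\L ojasiewicz (KL) property. Their main result \cite[Theorem 1]{SS} is that \textbf{BapDCA$_e$} then converges to a critical point if $\delta t<1/(2L)$. For \textbf{pUBC$_e$} they also require $\hat\omega\,\delta t\le3/(4L)$, where $\hat\omega$ bounds the tail of $\{\omega_n\}_n$ \cite[Lemma 4 and Theorem 3]{SS}.

The largest step size we know of in the literature for general $L$-smooth $F$ and $M=0$ comes from phase-field computations. For quadratic $H$ and $\omega_n=1$, a modified energy decreases if $\delta t\le2/(3L)$ \cite[Lemma 2.3]{SY}, and the recent general theory in \cite[Theorem 3.1]{QWWX1} gives the same constant. With $M=0$ and $\omega_n=1$, the scheme is also an inertial forward-reflected-backward method \cite{MT}. The analysis of that method in \cite[Corollary 3.9]{WTOW} permits nonconvex $H$ and yields $\delta t<1/(6L)$ here. All of these conditions are only sufficient.

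This paper determines the exact condition. Its contributions are the following.
\begin{itemize}
\item \textbf{BapDCA$_e$} converges on all level-bounded KL problems with $L$-smooth $F$, for all $M\succeq0$ and $\beta_n\in[0,1]$, \emph{if and only if} $\delta t<4/(3L)$ (Corollary \ref{cor:bap}).
\item More generally, let the curvature of $F$ lie in $[-\ell,L]$, let $\omega_n\to\omega$, and let $M\succeq mI$, with $\beta_n$ convergent if $m>0$. We give an explicit number $\kappa^*$ such that $1/\delta t>\kappa^*$ implies convergence, with the usual KL rates (Theorems \ref{thm:global} and \ref{thm:rate}).
\item If $1/\delta t<\kappa^*$, the algorithm can cycle (Theorem \ref{thm:sharp}). We prove this whenever $(1-2\omega^2)L\le2\omega(1+\omega)\ell$, which includes all $\omega\ge1/\sqrt2$ and the concave case $L=0$. For $\ell=L$ and $m=0$ we obtain the exact threshold in closed form for every $\omega\ge1/7$ (Corollary \ref{cor:omega}).
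\item For weights $\omega_n$ that do not converge, we also enlarge the step size range of \cite[Theorem 3]{SS}. The new range is optimal when $\hat\omega\ge5/2$ (Theorem \ref{thm:osc}).
\end{itemize}

Several tools come from earlier work. We test the scheme with a combination of two consecutive differences. Multipliers of this kind go back to Nevanlinna and Odeh \cite{NO}, and Quan, Wang, Wang and Xu \cite{QWWX2} used them to prove energy dissipation of high-order schemes. We estimate $F$ by the interpolation inequality of Taylor, Hendrickx and Glineur \cite{THG}, and the KL argument follows \cite{AB,ABS,BST}. Pierre \cite{Pierre} used orbits of period two as step size barriers for implicit BDF schemes, and Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles on roots of unity for the heavy-ball method. Our cycles superpose these two motions. The new point is a duality: the Lagrange multipliers of the best energy estimate are the parameters of a cycle, so that the upper and lower bounds meet.

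Section \ref{sec:pre} collects the analytical tools. Section \ref{sec:algo} states the algorithm, defines $\kappa^*$ and proves convergence. Section \ref{sec:sharp} constructs the cycles and evaluates the threshold, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|u\|_M^2=\langle Mu,u\rangle$ for a self-adjoint operator $M\succeq0$. The limiting subdifferential of $E$ is $\partial E=\partial H+f$, and $u$ is critical if $\mathbf 0\in\partial E(u)$. We call $E$ level-bounded if all its sublevel sets are bounded. Since $E$ is closed, it is then bounded below.

\begin{definition}[KL property \cite{ABS,BST}]
The function $E$ has the KL property at $\bar u$ if there are $\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\psi(0)=0$ and $\psi'>0$, such that
\begin{equation}\label{eq:KL}
\psi'(E(u)-E(\bar u))\dist(\mathbf 0,\partial E(u))\ge1
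\end{equation}
for all $u$ near $\bar u$ with $0<E(u)-E(\bar u)<\eta$. It has KL exponent $\theta\in[0,1)$ at $\bar u$ if $\psi(\tau)$ can be taken proportional to $\tau^{1-\theta}$. It is a KL function if it has the KL property at every critical point.
\end{definition}

Proper closed semi-algebraic functions are KL functions \cite{ABS}. If $E$ is constant on a compact set and has the KL property at each of its points, then one pair $(\eta,\psi)$ works on a neighborhood of the whole set \cite[Lemma 6]{BST}.

For $\ell,L\ge0$ with $\ell+L>0$, let $\mathcal F_{\ell,L}$ be the class of differentiable functions $F$ for which $F+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. The class considered in \cite{SS} is $\mathcal F_{L,L}$. Throughout the paper,
\[
\rho=\frac{L+\ell}{2},\qquad c=\frac{L-\ell}{2}.
\]
The next lemma is a form of the interpolation theorem in \cite{THG}. We include a proof because we need a semi-algebraic interpolant.

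\begin{lemma}\label{lem:interp}
Let $(u_j,f_j,F_j)$ be finitely many triples in $X\times X\times\mathbb R$. There is $F\in\mathcal F_{\ell,L}$ with $F(u_j)=F_j$ and $\nabla F(u_j)=f_j$ if and only if, for all $i,j$,
\begin{equation}\label{eq:interp}
\Bigl|F_j-F_i-\tfrac12\langle f_j+f_i,u_j-u_i\rangle\Bigr|
\le\frac{\rho^2\|u_j-u_i\|^2-\|f_j-f_i-c(u_j-u_i)\|^2}{4\rho}.
\end{equation}
In that case $F$ can be chosen semi-algebraic.
\end{lemma}

\begin{proof}
Put $G_j=F_j+\frac\ell2\|u_j\|^2$ and $g_j=f_j+\ell u_j$. The expression inside the absolute value is antisymmetric in $(i,j)$ and is unchanged when $(f,F)$ is replaced by $(g,G)$. Hence \eqref{eq:interp} is equivalent to
\begin{equation}\label{eq:interp2}
G_j\ge G_i+\langle g_i,u_j-u_i\rangle+\frac1{4\rho}\|g_j-g_i\|^2\quad\text{for all }i,j.
\end{equation}
Now $F\in\mathcal F_{\ell,L}$ exactly when $G=F+\frac\ell2\|\cdot\|^2$ is convex with a $2\rho$-Lipschitz gradient, and every such $G$ satisfies \eqref{eq:interp2} \cite[Theorem 2.1.5]{Nes}.

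Conversely, set $v_j=u_j-g_j/(2\rho)$ and $\Phi_j=G_j-\|g_j\|^2/(4\rho)$. Then \eqref{eq:interp2} reads $\Phi_j\ge\Phi_i+\langle g_i,v_j-v_i\rangle$. Thus $\Phi(v)=\max_i\{\Phi_i+\langle g_i,v-v_i\rangle\}$ satisfies $\Phi(v_j)=\Phi_j$ and $g_j\in\partial\Phi(v_j)$. Its Moreau envelope $G(u)=\min_v\{\Phi(v)+\rho\|u-v\|^2\}$ is convex and semi-algebraic, with a $2\rho$-Lipschitz gradient. For $u=u_j$ the minimizer is $v_j$, so $G(u_j)=G_j$ and $\nabla G(u_j)=g_j$.
\end{proof}

\section{Algorithm formulation and convergence analysis}\label{sec:algo}

We first state the algorithm and the step size condition. We then prove an energy estimate, deduce subsequential and global convergence, and finally treat weights $\omega_n$ without a limit.

\subsection{The algorithm and its step size condition}

The subproblem in Algorithm \ref{alg:main} is strongly convex for every $\delta t>0$. Its optimality condition is \eqref{eq:scheme}, which therefore determines $u^{n+1}$ uniquely.

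\begin{algorithm}[ht]
\caption{\textbf{pUBC$_e$} of \cite{SS} with an arbitrary step size (\textbf{BapDCA$_e$} if $\omega_n=1$)}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $u^{-1}=u^0\in\dom H$ and $\delta t>0$.
\For{$n=0,1,2,\dots$}
\State $y^n=u^n+\beta_n(u^n-u^{n-1})$
\State $g^n=f(u^n)+\omega_n(f(u^n)-f(u^{n-1}))-\frac1{2\delta t}(u^n-u^{n-1})$
\State $u^{n+1}=\arg\min_u\bigl\{H(u)+\langle g^n,u\rangle+\frac3{4\delta t}\|u-u^n\|^2+\frac12\|u-y^n\|_M^2\bigr\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Assumption 1}: $H$ is proper, closed and convex, $F\in\mathcal F_{\ell,L}$, and $E$ is level-bounded. Moreover, $M\succeq mI$ with $m\ge0$, and $\beta_n\in[0,1]$ for all $n$.

\medskip
Fix $\omega\ge0$ and $\beta\in[0,1]$. For $t\in\mathbb R$ and $\sigma>0$, put $q=\omega+\frac12$ and $b=\omega-\frac t2$, and define
\begin{align}
P(t,\sigma)&=\ell b+\frac{\rho(\sigma-b)^2}{2\sigma}=-cb+\frac{\rho(\sigma^2+b^2)}{2\sigma},\label{eq:P}\\
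Q(t,\sigma)&=\frac{qL}2+\frac{\rho(\sigma-qt)^2}{4t\sigma}=\frac{cq}{2}+\frac{\rho(\sigma^2+q^2t^2)}{4t\sigma}\qquad(t>0).\label{eq:Q}
\end{align}
With $D=[\frac13,1]\times[\frac12,\infty)$, the threshold is
\begin{equation}\label{eq:kappa}
\kappa^*=\min_{(t,\sigma)\in D}\max\Bigl\{P(t,\sigma)-m(1-\beta),\ Q(t,\sigma)-\frac{m(1+\beta)}2\Bigr\}.
\end{equation}
The minimum is attained because $P\to\infty$ as $\sigma\to\infty$, uniformly in $t\in[\frac13,1]$.

\medskip
\noindent\textbf{Assumption 2}: $\omega_n\to\omega$, $m\beta_n\to m\beta$, and $1/\delta t>\kappa^*$.

\medskip
One may always take $m=0$. The sequence $\beta_n\in[0,1]$ is then arbitrary, so restart rules are covered. In terms of the positive numbers
\[
\kappa_1=\frac1{\delta t}+m(1-\beta),\qquad\kappa_2=\frac1{\delta t}+\frac{m(1+\beta)}2,
\]
the condition $1/\delta t>\kappa^*$ says that some $(t,\sigma)\in D$ satisfies
\begin{equation}\label{eq:feasible}
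P(t,\sigma)<\kappa_1,\qquad Q(t,\sigma)<\kappa_2.
\end{equation}

\subsection{Global subsequence convergence}

Let $d^n=u^n-u^{n-1}$, $e^n=f(u^n)-f(u^{n-1})$ and $M_0=M-mI$. Denote by $\xi^{n+1}\in\partial H(u^{n+1})$ the subgradient that realizes \eqref{eq:scheme}. For $(t,\sigma)\in D$, set
\[
s=\frac{1+t}2,\qquad\Gamma=t\kappa_1+2\kappa_2+c(qt-b)+\rho\sigma-\frac{\rho bqt}{\sigma},
\]
and define the modified energy
\begin{equation}\label{eq:V}
\begin{aligned}
V_n={}&sH(u^n)+(1-s)H(u^{n-1})+F(u^{n-1})+s\langle f(u^{n-1}),d^n\rangle\\
&+\frac12\|d^n\|_{M_0}^2+\frac\Gamma4\|d^n\|^2.
\end{aligned}
\end{equation}
A subscript $n$ on $b,q,P,Q,\Gamma,\kappa_1,\kappa_2$ means that $(\omega,\beta)$ is replaced by $(\omega_n,\beta_n)$.

\begin{proposition}\label{prop:energy}
Let Assumption 1 hold and let $(t,\sigma)\in D$. For every $n\ge0$, with $p=\frac12(d^{n+1}+d^n)$ and $z=\frac12(d^{n+1}-d^n)$,
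\begin{equation}\label{eq:energy}
V_n-V_{n+1}\ge(\kappa_{1,n}-P_n)\|p\|^2+2t(\kappa_{2,n}-Q_n)\|z\|^2+(\Gamma_n-\Gamma)\langle p,z\rangle.
\end{equation}
\end{proposition}

\begin{proof}
Since $d^{n+1}=p+z$ and $d^n=p-z$, the scheme reads
\begin{equation}\label{eq:scheme2}
\kappa_{1,n}p+2\kappa_{2,n}z+M_0(d^{n+1}-\beta_nd^n)+\xi^{n+1}+f(u^n)+\omega_ne^n=\mathbf 0.
\end{equation}
We take its inner product with
\[
v=p+tz=sd^{n+1}+(1-s)d^n=t(u^{n+1}-u^n)+(1-s)(u^{n+1}-u^{n-1}).
\]

First, the last expression for $v$ and the convexity of $H$ give
\begin{equation}\label{eq:Hpart}
\langle\xi^{n+1},v\rangle\ge\bigl[sH(u^{n+1})+(1-s)H(u^n)\bigr]-\bigl[sH(u^n)+(1-s)H(u^{n-1})\bigr].
\end{equation}

Second, we claim that
\begin{equation}\label{eq:Mpart}
\langle M_0(d^{n+1}-\beta_nd^n),v\rangle\ge\tfrac12\|d^{n+1}\|_{M_0}^2-\tfrac12\|d^n\|_{M_0}^2.
\end{equation}
The difference of the two sides is affine in $\beta_n$. It equals $2t\|z\|_{M_0}^2$ at $\beta_n=1$, and $\|p\|_{M_0}^2-(1-t)\langle M_0p,z\rangle+t\|z\|_{M_0}^2$ at $\beta_n=0$. Both values are nonnegative, because $(1-t)^2\le4t$ on $[\frac13,1]$.

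Third, put $G_n=F(u^{n-1})+s\langle f(u^{n-1}),d^n\rangle$ and
\[
T_n=F(u^n)-F(u^{n-1})-\tfrac12\langle f(u^n)+f(u^{n-1}),d^n\rangle.
\]
Substituting $f(u^{n-1})=f(u^n)-e^n$ gives the identity
\[
G_{n+1}-G_n=\langle f(u^n),v\rangle+T_n+\tfrac t2\langle e^n,d^n\rangle.
\]
The right side of \eqref{eq:interp} is nonnegative and $\sigma\ge\frac12$, so Lemma \ref{lem:interp} yields
\[
T_n\le\frac{\sigma}{2\rho}\bigl(\rho^2\|d^n\|^2-\|e^n-cd^n\|^2\bigr).
\]
Let $w=\omega_nv-\frac t2d^n=b_np+q_ntz$. Completing the square in $e^n-cd^n$, we obtain
\begin{equation}\label{eq:Fpart}
\begin{aligned}
\langle f(u^n)+\omega_ne^n,v\rangle&=G_{n+1}-G_n+\langle e^n,w\rangle-T_n\\
&\ge G_{n+1}-G_n+c\langle d^n,w\rangle-\frac{\rho\sigma}2\|d^n\|^2-\frac{\rho}{2\sigma}\|w\|^2.
\end{aligned}
\end{equation}

Finally, the second expressions in \eqref{eq:P} and \eqref{eq:Q} show that
\begin{align*}
&\langle\kappa_{1,n}p+2\kappa_{2,n}z,v\rangle+c\langle d^n,w\rangle-\frac{\rho\sigma}2\|d^n\|^2-\frac{\rho}{2\sigma}\|w\|^2\\
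&\qquad=(\kappa_{1,n}-P_n)\|p\|^2+2t(\kappa_{2,n}-Q_n)\|z\|^2+\Gamma_n\langle p,z\rangle.
\end{align*}
Combining this with \eqref{eq:scheme2}--\eqref{eq:Fpart} and $4\langle p,z\rangle=\|d^{n+1}\|^2-\|d^n\|^2$ proves \eqref{eq:energy}.
\end{proof}

The energy $V_n$ contains a linearization of $F$, so we must also check that it is bounded below.

\begin{lemma}\label{lem:descent}
Let Assumptions 1 and 2 hold, and choose $(t,\sigma)\in D$ satisfying \eqref{eq:feasible}. There is $\epsilon>0$ such that, for all large $n$,
\begin{equation}\label{eq:descent}
V_n-V_{n+1}\ge\epsilon\bigl(\|d^{n+1}\|^2+\|d^n\|^2\bigr),\qquad V_n\ge E(u^{n-1}+sd^n).
\end{equation}
\end{lemma}

\begin{proof}
The three coefficients in \eqref{eq:energy} tend to $\kappa_1-P>0$, $2t(\kappa_2-Q)>0$ and $0$. Since $2\|p\|^2+2\|z\|^2=\|d^{n+1}\|^2+\|d^n\|^2$, the first inequality follows.

The second inequality uses only Assumption 1 and \eqref{eq:feasible}. Since $q-b=s$ and $1+t=2s$,
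\begin{align*}
\Gamma&\ge tP+2Q+c(qt-b)+\rho\sigma-\frac{\rho bqt}\sigma\\
&=c(q-b)(1+t)+\frac{\rho}{2\sigma t}\bigl[\sigma^2(1+t)^2+t^2(q-b)^2\bigr]\\
&\ge(c+\rho)(q-b)(1+t)=2Ls^2.
\end{align*}
The upper curvature bound on $F$ now gives $G_n+\frac\Gamma4\|d^n\|^2\ge F(u^{n-1}+sd^n)$. Convexity gives $sH(u^n)+(1-s)H(u^{n-1})\ge H(u^{n-1}+sd^n)$. Adding these inequalities completes the proof.
\end{proof}

Since $f$ is Lipschitz and $\{\omega_n\}_n$ is bounded, \eqref{eq:V} and \eqref{eq:scheme} provide constants $C_1,C_2>0$ such that, for $n\ge1$,
\begin{align}
|V_n-sE(u^n)-(1-s)E(u^{n-1})|&\le C_1\|d^n\|^2,\label{eq:close}\\
\dist(\mathbf 0,\partial E(u^n))\le\|\xi^n+f(u^n)\|&\le C_2\bigl(\|d^n\|+\|d^{n-1}\|\bigr).\label{eq:residual}
\end{align}

\begin{proposition}\label{prop:sub}
Under Assumptions 1 and 2, the sequence $\{u^n\}_n$ is bounded and $\sum_n\|d^n\|^2<\infty$. The sequences $\{V_n\}_n$ and $\{E(u^n)\}_n$ have a common finite limit $\zeta$. Every accumulation point $\bar u$ of $\{u^n\}_n$ is critical and satisfies $E(\bar u)=\zeta$.
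\end{proposition}

\begin{proof}
By \eqref{eq:descent}, $V_n$ is eventually nonincreasing and bounded below. Hence it has a finite limit $\zeta$, and $\sum_n\|d^n\|^2<\infty$. The points $u^{n-1}+sd^n$ eventually lie in one sublevel set of $E$, so $\{u^n\}_n$ is bounded.

Let $u^{n_i}\to\bar u$. Then $\xi^{n_i}\to-f(\bar u)$ by \eqref{eq:residual}, and $\bar u$ is critical because $\partial H$ has a closed graph. The inequality $H(u^{n_i})\le H(\bar u)+\langle\xi^{n_i},u^{n_i}-\bar u\rangle$ and lower semicontinuity give $E(u^{n_i})\to E(\bar u)$. The same argument applies to $u^{n_i-1}\to\bar u$, so $E(\bar u)=\zeta$ by \eqref{eq:close}. Every subsequence of $\{u^n\}_n$ has a convergent subsequence, and therefore $E(u^n)\to\zeta$.
\end{proof}

\subsection{Convergence results}

We impose the KL property on $E$ itself. The quadratic term in \eqref{eq:close} is absorbed by adding a square root to $\psi$, in the spirit of the exponent calculus of \cite{LP}.

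\begin{theorem}\label{thm:global}
Let Assumptions 1 and 2 hold, and let $\{u^n\}_n$ be generated by Algorithm \ref{alg:main}.
\begin{itemize}
\item[\rm(i)] $\sum_{n\ge1}\dist(\mathbf 0,\partial E(u^n))^2<\infty$.
\item[\rm(ii)] The sequence $\{u^n\}_n$ is bounded, $\{V_n\}_n$ is eventually nonincreasing, and $\lim_nV_n=\lim_nE(u^n)$.
\item[\rm(iii)] If $E$ is a KL function, then $\sum_n\|u^{n+1}-u^n\|<\infty$, and $\{u^n\}_n$ converges to a critical point of $E$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{prop:sub}, \eqref{eq:descent} and \eqref{eq:residual}. For (iii), we consider only large $n$ and put $\Delta_n=V_n-\zeta\ge0$. If some $\Delta_n$ vanishes, then \eqref{eq:descent} shows that the iterates are eventually constant. So assume $\Delta_n>0$.

By Proposition \ref{prop:sub}, the accumulation points form a compact set of critical points on which $E=\zeta$. Hence a single $\psi$ satisfies \eqref{eq:KL} at all late iterates with $E(u^n)>\zeta$. Set
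\[
R_n=\|d^n\|+\|d^{n-1}\|+\|d^{n-2}\|,\qquad\varphi(\tau)=2C_2\psi(\tau/2)+2\sqrt{2C_1\tau}.
\]
By \eqref{eq:close}, either $\Delta_n\le2C_1R_n^2$, or $E(u^j)-\zeta\ge\Delta_n/2$ for some $j\in\{n-1,n\}$. In the second case, \eqref{eq:KL}, \eqref{eq:residual} and the concavity of $\psi$ give $C_2\psi'(\Delta_n/2)R_n\ge1$. In both cases,
\begin{equation}\label{eq:KLV}
\varphi'(\Delta_n)R_n\ge1.
\end{equation}
Since $\varphi$ is concave, \eqref{eq:descent} implies $\epsilon\|d^{n+1}\|^2\le R_n(\varphi(\Delta_n)-\varphi(\Delta_{n+1}))$. Thus
\[
\|d^{n+1}\|\le\frac16R_n+\frac3{2\epsilon}\bigl(\varphi(\Delta_n)-\varphi(\Delta_{n+1})\bigr).
\]
We sum over $k\le n\le K$, use $\sum_{n=k}^KR_n\le3R_k+3\sum_{n=k}^K\|d^{n+1}\|$, and let $K\to\infty$. This yields
\begin{equation}\label{eq:length}
\sum_{n\ge k}\|d^{n+1}\|\le R_k+\frac3\epsilon\varphi(\Delta_k)<\infty.
\end{equation}
Hence $\{u^n\}_n$ converges, and its limit is critical by Proposition \ref{prop:sub}.
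\end{proof}

\begin{theorem}[Local convergence rate]\label{thm:rate}
In the setting of Theorem \ref{thm:global}(iii), suppose that $E$ has KL exponent $\theta$ at the limit $u^*$.
\begin{itemize}
\item[\rm(i)] If $\theta\in[0,\frac12]$, then $\|u^n-u^*\|=O(\eta^n)$ for some $\eta\in(0,1)$.
\item[\rm(ii)] If $\theta\in(\frac12,1)$, then $\|u^n-u^*\|=O\bigl(n^{-\frac{1-\theta}{2\theta-1}}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
Again we may assume $\Delta_n>0$. Let $\bar\theta=\max\{\theta,\frac12\}$. Near zero we have $\varphi(\tau)=O(\tau^{1-\bar\theta})$ and $\varphi'(\tau)=O(\tau^{-\bar\theta})$. Moreover, $R_n^2\le\frac3\epsilon(\Delta_{n-2}-\Delta_n)$ by \eqref{eq:descent}. Therefore \eqref{eq:KLV} and \eqref{eq:length} give, for some $C>0$ and all large $n$,
\[
\Delta_n^{2\bar\theta}\le C(\Delta_{n-2}-\Delta_n),\qquad\|u^n-u^*\|\le C\Delta_{n-2}^{1-\bar\theta}.
\]
If $\bar\theta=\frac12$, then $\Delta_n\le\frac C{1+C}\Delta_{n-2}$, which proves (i). For (ii), recall that a positive sequence $\alpha_k\downarrow0$ with $\alpha_k^{\gamma}\le C(\alpha_{k-1}-\alpha_k)$ and $\gamma>1$ satisfies $\alpha_k=O(k^{-1/(\gamma-1)})$ \cite[proof of Theorem 2]{AB}. We apply this with $\gamma=2\theta$ to the even and the odd terms of $\{\Delta_n\}_n$.
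\end{proof}

\begin{remark}
In \cite{SS}, the KL property is assumed for $A(x,y)=E(x)+\frac12\|x-y\|_{C_M}^2$ with a certain $C_M\succ0$. Setting $y=x$ shows that $E$ inherits it with the same $\psi$, so our KL hypothesis follows from theirs. Setting $x=u^*$ and letting $y\to u^*$ shows that $A$ cannot have an exponent below $\frac12$ at $(u^*,u^*)$. Thus Theorem \ref{thm:rate} covers every case of \cite[Theorem 2]{SS} that can occur.
\end{remark}

\subsection{The unified framework with nonconvergent weights}

The weights $\omega_n$ may also be chosen by a restart rule, in which case they need not converge. Proposition \ref{prop:energy} still applies.

\begin{theorem}\label{thm:osc}
Let Assumption 1 hold with $\ell=L$, and suppose that $\omega_n\in[0,\hat\omega]$ for all large $n$. Put $\sigma=\max\{\hat\omega,\frac34\}$ if $\hat\omega<\frac52$, and $\sigma=\hat\omega-\frac12$ if $\hat\omega\ge\frac52$. Then Theorems \ref{thm:global} and \ref{thm:rate} remain valid with Assumption 2 replaced by
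\[
\delta t<\frac1{\sigma L}.
\]
\end{theorem}

\begin{proof}
Increasing $\hat\omega$ if necessary, we assume $\hat\omega\ge\frac34$. Define $V_n$ with $m=0$, $t=1$, $\omega=\hat\omega$ and the given $\sigma$. Let $\epsilon_0=1/\delta t-\sigma L>0$. The right side of \eqref{eq:energy} equals $\epsilon_0(\|p\|^2+2\|z\|^2)$ plus $L/(2\sigma)$ times
\[
\bigl(\sigma^2-(\omega_n-\tfrac12)^2\bigr)\|p\|^2+\bigl(3\sigma^2-(\omega_n+\tfrac12)^2\bigr)\|z\|^2+2(\hat\omega^2-\omega_n^2)\langle p,z\rangle.
\]
This expression is concave in $\omega_n$, since the coefficient of $\omega_n^2$ is $-\|p+z\|^2$. To see that it is nonnegative on $[0,\hat\omega]$, we check the two endpoints.

At $\omega_n=\hat\omega$ it suffices to note that $|\hat\omega-\frac12|\le\sigma$ and $\hat\omega+\frac12\le\frac53\sigma<\sqrt3\sigma$. These inequalities also give \eqref{eq:feasible}. At $\omega_n=0$ we use
\[
(\sigma^2-\tfrac14)(3\sigma^2-\tfrac14)\ge(3-\sigma^{-2})\sigma^4\ge\hat\omega^4.
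\]
The last step is clear if $\sigma=\hat\omega\ge\frac34$. Otherwise it follows from $\sigma\ge2$, $\hat\omega\le\frac54\sigma$ and $(\frac54)^4<\frac{11}4$.

Both inequalities in \eqref{eq:descent} therefore hold. After Lemma \ref{lem:descent}, Assumption 2 was used only through \eqref{eq:descent} and the boundedness of $\{\omega_n\}_n$.
\end{proof}

For every $\hat\omega$, this range strictly contains the range $\delta t<1/(2L)$, $\hat\omega\,\delta t\le3/(4L)$ of \cite{SS}. For $\hat\omega\ge\frac52$, Corollary \ref{cor:omega} below shows that the bound $1/(\sigma L)$ cannot be increased, even for $\omega_n\equiv\hat\omega$.

\section{Sharpness and explicit thresholds}\label{sec:sharp}

\subsection{Cycles above the threshold}

The goal of this subsection is the following converse of Theorem \ref{thm:global}.

\begin{theorem}\label{thm:sharp}
Let $M=mI$, $\beta_n\equiv\beta$ and $\omega_n\equiv\omega$. Suppose that one of the following holds:
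\begin{itemize}
\item[\rm(a)] $\kappa_2\le qL/2$;
\item[\rm(b)] $1/\delta t<\kappa^*$ and
\begin{equation}\label{eq:cond}
(1-2\omega^2)L\le2\omega(1+\omega)\ell.
\end{equation}
\end{itemize}
Then there are semi-algebraic functions $H$ and $F$ satisfying Assumption 1 on a space of dimension at most four, and a starting point $u^{-1}=u^0\in\dom H$, for which the iterates of Algorithm \ref{alg:main} are eventually periodic and do not converge.
\end{theorem}

Put $a_1=\frac3{2\delta t}+m$ and $a_0=\frac1{2\delta t}+m\beta$. Then $a_0>0$, $a_1-a_0=\kappa_1$ and $a_1+a_0=2\kappa_2$. The first lemma reduces the theorem to finitely many inequalities. It uses one extra coordinate to enter a cycle from $u^{-1}=u^0$. An extra coordinate serves a similar purpose for the heavy-ball method in \cite{PT}.

\begin{lemma}\label{lem:realize}
Let $(u_j,f_j,\xi_j)_{j\in\mathbb Z}$ be a periodic sequence of triples of vectors in $\mathbb R^k$. Suppose that \eqref{eq:interp} holds with all $F_j=0$, and that for all $i,j$,
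\begin{gather}
a_1(u_{j+1}-u_j)-a_0(u_j-u_{j-1})+\xi_{j+1}+(1+\omega)f_j-\omega f_{j-1}=\mathbf 0,\label{eq:cyc}\\
\langle\xi_j,u_j-u_i\rangle\ge0.\label{eq:normal}
\end{gather}
Then there are semi-algebraic $H$ and $F$ on $\mathbb R^{k+1}$ satisfying Assumption 1, and a point $u^{-1}=u^0\in\dom H$, such that Algorithm \ref{alg:main} with the parameters of Theorem \ref{thm:sharp} produces $u^n=(u_n,0)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:interp} gives a semi-algebraic $\tilde F\in\mathcal F_{\ell,L}$ with $\nabla\tilde F(u_j)=f_j$. Set $F(u,y)=\tilde F(u)$, which belongs to $\mathcal F_{\ell,L}$ because $\ell,L\ge0$. By \eqref{eq:normal}, the convex function $\tilde H(u)=\max_j\langle\xi_j,u-u_j\rangle$ satisfies $\tilde H(u_j)=0$ and $\xi_j\in\partial\tilde H(u_j)$.

For $B>0$, consider the sequence
\[
u^{-1}=u^0=(u_0,2B),\qquad u^1=(u_1,B),\qquad u^n=(u_n,0)\quad(n\ge2).
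\]
Let $g=-a_1(u_1-u_0)-f_0$. By \eqref{eq:cyc}, this sequence solves \eqref{eq:scheme} if $H$ has the subgradients
\[
(g,a_1B)\text{ at }u^1,\quad(\xi_2,\kappa_1B)\text{ at }u^2,\quad(\xi_3,-a_0B)\text{ at }u^3,\quad(\xi_n,0)\text{ at }u^n\ \ (n\ge4).
\]
On a closed ball containing all the points $u^n$, define
\[
H(u,y)=\max\Bigl\{\tilde H(u)+B\max\{\kappa_1y,-a_0y\},\ \langle g,u\rangle+a_1By-\tfrac12a_0B^2\Bigr\},
\]
and let $H=+\infty$ outside the ball. The second entry minus the first equals $\langle g,u_1\rangle+\frac12a_0B^2$ at $u^1$, and $\langle g,u_n\rangle-\frac12a_0B^2$ at $u^n$ for $n\ge2$. For large $B$, the second entry is thus active at $u^1$, and the first is active at all later points. This gives the required subgradients. Finally, $E$ is level-bounded because its domain is bounded.
\end{proof}

Suppose now that $\kappa_2>qL/2$. By \eqref{eq:Q}, $Q$ depends only on $\sigma/t$, and it decreases strictly from $+\infty$ to $qL/2$ as $\sigma/t$ runs through $(0,q]$. Hence there is a unique $r\in(0,q)$ with
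\begin{equation}\label{eq:r}
\kappa_2=\frac{cq}2+\frac{\rho(r^2+q^2)}{4r}.
\end{equation}
We also introduce the strictly concave function
\[
\chi(x)=\frac{\rho^2-(x+c)^2}{2\rho},\qquad\text{for which}\quad\chi(0)=\frac{L\ell}{2\rho}\ge0.
\]
The next lemma extracts the parameters of a cycle from the failure of \eqref{eq:feasible}.

\begin{lemma}\label{lem:dual}
Suppose that $\kappa_2>qL/2$ and that (b) of Theorem \ref{thm:sharp} holds. Then there are $x>0$ and $\nu,Z\ge0$ such that, with $\mu=\kappa_1-\nu-(\omega-1)x$,
\begin{equation}\label{eq:dual}
2\nu+Z<\chi(x),\qquad0\le\mu<\frac x2+rZ\le x.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\ell>0$. If $\ell=0$, then \eqref{eq:cond} gives $2\omega^2\ge1$. The point $t=\omega/(1+\omega)$, $\sigma=qt=b$ then lies in $D$ and has $P=0$ and $Q=qL/2$. It satisfies \eqref{eq:feasible}, which contradicts $1/\delta t<\kappa^*$.

Next we minimize $P$ over the polyhedron
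\[
\{(t,\sigma)\in\mathbb R^2:\ t\le1,\ \sigma\ge\tfrac12,\ \sigma\ge rt\}.
\]
Here $b\ge-\frac12$. Since $\ell>0$, the first expression in \eqref{eq:P} shows that $b$, and then $\sigma$, is bounded on each sublevel set. So a minimizer $(t,\sigma)$ exists. With $x=\rho b/\sigma-c$, we have
\[
\partial_tP=-\frac x2,\qquad\partial_\sigma P=\frac\rho2\Bigl(1-\frac{b^2}{\sigma^2}\Bigr)=\chi(x),\qquad P=bx+\sigma\chi(x).
\]
The constraints are affine, so there are Lagrange multipliers $\eta,2\nu,Z\ge0$ with
\begin{equation}\label{eq:KKT}
\frac x2=\eta+rZ,\qquad\chi(x)=2\nu+Z,\qquad\eta(1-t)=\nu(2\sigma-1)=Z(\sigma-rt)=0.
\end{equation}
In particular $0\le rZ\le x/2$ and $|b|\le\sigma$, and
\begin{equation}\label{eq:Pvalue}
P=\omega x-t(\eta+rZ)+\sigma(2\nu+Z)=\omega x-\eta+\nu=(\omega-\tfrac12)x+\nu+rZ.
\end{equation}

We claim that $\sigma\le qt$. Suppose instead that $\sigma>qt$. Then $\sigma>rt$, so $Z=0$, and one of three cases occurs.
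\begin{itemize}
\item If $t=1$, then $\sigma>q\ge\frac12$. Hence $\nu=0$ and $\chi(x)=0$, so $\sigma=|b|\le q$, a contradiction.
\item If $t<1$ and $L=0$, then $\eta=0$ and $x=0$. Hence $b=c\sigma/\rho=-\sigma\le-\frac12$, which contradicts $t<1$.
\item If $t<1$ and $L>0$, then $x=0$ and $2\nu=\chi(0)>0$. Hence $\sigma=\frac12$ and $t=2\omega-c/\rho$. But \eqref{eq:cond} is equivalent to $q(2\omega-c/\rho)\ge\frac12$, which contradicts $\sigma>qt$.
\end{itemize}
Thus $qt\ge\sigma\ge\max\{b,\frac12\}$. This gives $(\omega+1)t\ge\omega$ and $(2\omega+1)t\ge1$, and adding them shows $t>\frac13$. So $(t,\sigma)\in D$. Moreover, $r\le\sigma/t\le q$ implies $Q(t,\sigma)\le\kappa_2$. Since $1/\delta t<\kappa^*$, we conclude that $P>\kappa_1$.

It remains to obtain strict inequalities. If $x>0$, replace $(x,\nu,Z)$ by $\tau(x,\nu,Z)$ with $\kappa_1/P<\tau<1$. Strict concavity and $\chi(0)\ge0$ give $\chi(\tau x)>\tau(2\nu+Z)$. By \eqref{eq:Pvalue}, the new value of $\mu$ is
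\[
\kappa_1-\tau P+\tau\Bigl(\frac x2+rZ\Bigr).
\]
This is less than $\tau(\frac x2+rZ)$, and it is positive when $\tau$ is close to $\kappa_1/P$. So \eqref{eq:dual} holds.

If $x=0$, then \eqref{eq:KKT} and \eqref{eq:Pvalue} give $\chi(0)=2P>2\kappa_1$. In this case we choose instead a small $x>0$, together with $Z=0$ and $\nu=\kappa_1-(\omega-1)x$. Then $\mu=0$, and \eqref{eq:dual} holds by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In case (a), take $u_j=(-1)^j\in\mathbb R$, $\xi_j=0$ and $f_j=\lambda u_j$ with $\lambda=2\kappa_2/q\in(0,L]$. Then \eqref{eq:cyc} and \eqref{eq:normal} hold, and \eqref{eq:interp} with $F_j=0$ reduces to $|\lambda-c|\le\rho$. So Lemma \ref{lem:realize} applies.

Now assume (b) and $\kappa_2>qL/2$. Take $x,\nu,Z,\mu$ from Lemma \ref{lem:dual}, and put
\[
\lambda=c+\frac{\rho q}r,\qquad K=\frac{(\lambda-c)^2-\rho^2}{2\rho}=\frac{\rho(q^2-r^2)}{2r^2}>0,\qquad\gamma=\sqrt{\frac Z{4K}}.
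\]
By \eqref{eq:r}, $q\lambda-2\kappa_2=rK$. For a large even integer $N$, let $\vartheta=2\pi/N$, $w=e^{-\mathrm i\vartheta}$ and $R=1/|1-w|$. Note that $R\vartheta\to1$ as $N\to\infty$. Define the complex numbers
\[
\phi=-x-\mathrm i\nu\vartheta,\qquad h=-(1-w)(a_1-a_0w)-\phi w(1+\omega-\omega w).
\]
In $\mathbb C\times\mathbb R\cong\mathbb R^3$, consider the $N$-periodic data
\begin{gather*}
u_j=\bigl(Re^{\mathrm ij\vartheta},\ \gamma(-1)^j\bigr),\qquad
f_j=\bigl(\phi Re^{\mathrm ij\vartheta},\ \lambda\gamma(-1)^j\bigr),\\
\xi_j=\bigl(hRe^{\mathrm ij\vartheta},\ 2rK\gamma(-1)^j\bigr).
\end{gather*}
Equation \eqref{eq:cyc} holds in the complex coordinate by the definition of $h$. It holds in the real coordinate because $2rK=2q\lambda-4\kappa_2$. We check the other two conditions for the index pair $(j,j-k)$, where $1\le k<N$. Let $\pi_k=1$ for odd $k$ and $\pi_k=0$ for even $k$.

We begin with \eqref{eq:interp}. Put $l_k=R|1-w^k|\ge1$. With $F_j=0$, the left side of \eqref{eq:interp} is
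\[
R^2\nu\vartheta|\sin k\vartheta|\le\nu R\vartheta\,l_k\le\nu R\vartheta\,l_k^2.
\]
The right side is
\[
\frac12\Bigl(\chi(x)-\frac{\nu^2\vartheta^2}{2\rho}\Bigr)l_k^2-\frac12Z\pi_k\ge\frac12\Bigl(\chi(x)-Z-\frac{\nu^2\vartheta^2}{2\rho}\Bigr)l_k^2.
\]
Since $2\nu+Z<\chi(x)$, inequality \eqref{eq:interp} holds for all $k$ once $N$ is large.

For \eqref{eq:normal}, a Taylor expansion gives
\[
h=x+\mathrm i\vartheta\bigl(\nu+(\omega-1)x-\kappa_1\bigr)+O(\vartheta^2)=x-\mathrm i\mu\vartheta+O(\vartheta^2).
\]
Hence $h=|h|e^{-\mathrm i\alpha\vartheta}$, where $|h|\to x$ and $\alpha\to\mu/x\in[0,1)$ as $N\to\infty$. In particular $|\alpha|<1$ for large $N$. We have
\begin{equation}\label{eq:slack}
\langle\xi_j,u_j-u_{j-k}\rangle=R^2|h|\bigl(\cos\alpha\vartheta-\cos((k-\alpha)\vartheta)\bigr)+rZ\pi_k.
\end{equation}
Because $N$ is even, the distance from $k-\alpha$ to $N\mathbb Z$ is at least $|\alpha|$ for even $k$, and at least $1-|\alpha|$ for odd $k$. Thus \eqref{eq:slack} is nonnegative for even $k$. For odd $k$ it is at least
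\[
R^2|h|\bigl(\cos\alpha\vartheta-\cos((1-|\alpha|)\vartheta)\bigr)+rZ.
\]
This bound does not depend on $k$, and it tends to $\frac x2-\mu+rZ>0$. So \eqref{eq:normal} holds for large $N$, and Lemma \ref{lem:realize} gives an orbit of period $N$ in $\mathbb R^4$.
\end{proof}

\subsection{The threshold of BapDCA$_e$ and the effect of preconditioning}

For $\omega=1$, condition \eqref{eq:cond} always holds, so $\kappa^*$ is exact for all $\ell,L,m,\beta$. We say that convergence is \emph{guaranteed} if the iterates converge for all starting points and all data that satisfy Assumption 1, with $E$ a KL function and $m\beta_n\to m\beta$.

\begin{corollary}\label{cor:bap}
Let $\omega_n\equiv1$.
\begin{itemize}
\item[\rm(i)] Let $\ell\le L$ and $m=0$. Convergence is guaranteed if and only if $\delta t<4/(3L)$.
\item[\rm(ii)] Let $\ell\le L$ and $\beta\le\frac13$. Convergence is guaranteed if and only if $1/\delta t>\frac34L-\frac12m(1+\beta)$. In particular, it is guaranteed for every step size if and only if $m(1+\beta)\ge\frac32L$.
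\item[\rm(iii)] Suppose that $4L\le\ell$ and $m=0$, or that $\ell=L$, $\beta=1$ and $m\ge\frac34L$. Convergence is guaranteed if $\delta t<2/\ell$, and it is not guaranteed if $\delta t>2/\ell$.
\end{itemize}
\end{corollary}

\begin{proof}
On $D$ we have $Q\ge\frac34L$ and $P\ge\frac12\ell$. At $(t,\sigma)=(\frac12,\frac34)$ we have $b=qt=\sigma$, so $P=\frac34\ell$ and $Q=\frac34L$. In (i) and (ii), $m(1-\beta)\ge\frac12m(1+\beta)$, and therefore $\kappa^*=\frac34L-\frac12m(1+\beta)$. The inequality $1/\delta t\le\kappa^*$ is then case (a) of Theorem \ref{thm:sharp}.

At $(t,\sigma)=(1,\frac12)$ we have $P=\frac12\ell$ and $Q=L+\frac14\ell$. This gives $\kappa^*=\frac12\ell$ in both cases of (iii). All claims now follow from Theorems \ref{thm:global} and \ref{thm:sharp}.
\end{proof}

\begin{remark}
The number $4/(3L)$ is the linear stability limit of \eqref{eq:scheme} for $H=0$, $M=0$, $\omega_n=1$ and $F(u)=\frac L2u^2$. At that step size the characteristic roots are $-1$ and $\frac59$. Part (i) thus says that nonconvexity of $F$, nonsmoothness of $H$, preconditioning and arbitrary extrapolation cause no loss in step size compared with this scalar example.
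\end{remark}

\begin{remark}
In the least squares problem with the SCAD regularizer in \cite[Section 4.2]{SS}, $F$ is concave with a $\frac19$-Lipschitz gradient and $E$ is semi-algebraic. The experiments there use $\delta t\approx6$, whereas \cite[Theorem 1]{SS} requires $\delta t<4.5$. Part (iii) with $L=0$ and $\ell=\frac19$ replaces this requirement by $\delta t<18$.
\end{remark}

\subsection{The threshold of pUBC$_e$ for $L$-smooth functions}

\begin{corollary}\label{cor:omega}
Let $\ell=L$, $m=0$ and $\omega\ge\frac17$. Put $S_\omega=2\omega-\sqrt{3\omega(\omega-1)}$ for $\omega\ge1$. Then $\delta t^*=1/\kappa^*$ is given by
\[
L\,\delta t^*=\begin{cases}
\dfrac4{2\omega+1},&\frac17\le\omega\le\frac12+\frac1{\sqrt3},\\[2ex]
\dfrac1\omega\sqrt{\dfrac{2S_\omega+1}{2S_\omega-1}},&\frac12+\frac1{\sqrt3}\le\omega\le\frac32,\\[2.5ex]
\dfrac1\omega\sqrt{3\omega-\omega^2-\frac14},&\frac32\le\omega\le1+\frac{\sqrt3}2,\\[2ex]
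\dfrac2{2\omega-1},&\omega\ge1+\frac{\sqrt3}2.
\end{cases}
\]
If $\omega_n\to\omega$ and $\delta t<\delta t^*$, convergence is guaranteed. If $\omega_n\equiv\omega$ and $\delta t>\delta t^*$, it is not. In the first range of $\omega$, it also fails at $\delta t=\delta t^*$.
\end{corollary}

\begin{proof}
Once the formula is proved, the remaining claims follow from Theorem \ref{thm:global}, from Theorem \ref{thm:sharp}(a) in the first range, and from Theorem \ref{thm:sharp}(b) in the others. By homogeneity we take $L=1$. In this proof, $r=\sigma/t$ is a free variable and $S=\sqrt{r^2+1/4}$. Then
\[
P=\frac1{2r}\Bigl(tS^2+\frac{\omega^2}t-\omega\Bigr),\qquad Q=Q(r)=\frac{r^2+q^2}{4r}\ge\frac q2.
\]

First let $\frac17\le\omega\le\frac34$, and take $(t,\sigma)=(\frac1{2q},\frac12)\in D$. Then $Q=q/2$ and $P=\frac14+b^2$, where $b=\omega-1/(4\omega+2)$. If $b\le0$, then $b^2\le(31/126)^2<\frac1{14}\le\frac\omega2$. If $b>0$, then $b\le\omega-\frac15$, so $b^2\le\frac{11}{20}\cdot\frac{11}{15}\omega<\frac\omega2$. Hence $P\le q/2$ and $\kappa^*=q/2$.

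Now let $\omega\ge\frac34$. For fixed $r$, the minimum of $P$ over $0<t\le1$ is attained at $t=\min\{1,\omega/S\}$ and equals
\[
P_0(r)=\begin{cases}
\dfrac{r^2+(\omega-\frac12)^2}{2r},&S\le\omega,\\[2ex]
\dfrac{\omega(S-\frac12)}r=\omega\sqrt{\dfrac{2S-1}{2S+1}},&S\ge\omega.
\end{cases}
\]
If $\frac12\le r\le q$, this minimizer lies in $D$, because $t\ge\omega/(\omega+1)$ and $\sigma\ge\min\{r,\omega/\sqrt2\}$. The inequality $P_0(q)\le q/2$ is equivalent to $4\omega^2\le q^2+2\omega$, that is, to $\omega\le\frac12+\frac1{\sqrt3}$. This completes the first range.

For larger $\omega$, the function $P_0$ has its minimum $\omega-\frac12$ at $r=\omega-\frac12$ and increases from there on. The function $Q$ decreases until it reaches its minimum at $r=q$. Therefore
\[
\kappa^*=\min_{\omega-1/2\le r\le q}\max\{P_0(r),Q(r)\}.
\]
If $\omega\ge1+\frac{\sqrt3}2$, then $Q(\omega-\frac12)\le\omega-\frac12$, and so $\kappa^*=\omega-\frac12$. Otherwise $\kappa^*$ is the common value of $P_0$ and $Q$ at their unique crossing in this interval.

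Comparing $P_0$ and $Q$ at $S=\omega$ shows that the crossing has $S\le\omega$ exactly when $\omega\ge\frac32$. In that case $P_0=Q$ gives $r^2=3\omega-\omega^2-\frac14$ and $\kappa^*=\omega/r$. In the other case it gives $S^2-4\omega S+\omega^2+3\omega=0$, and $S<\omega+1\le2\omega$ selects the root $S_\omega$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The step size restriction $\delta t<1/(2L)$ in the convergence theorem for \textbf{BapDCA$_e$} can be replaced by $\delta t<4/(3L)$, and no larger range is possible. For the unified framework, the threshold \eqref{eq:kappa} separates guaranteed convergence from cycling whenever \eqref{eq:cond} holds. Three questions remain open. We do not decide the equality case $1/\delta t=\kappa^*$ when $\kappa_2>qL/2$. For small weights that violate \eqref{eq:cond}, our condition is sufficient, but we know it to be necessary only when it coincides with the period-two bound. Finally, we do not claim that Theorem \ref{thm:osc} is optimal for $\hat\omega<\frac52$.

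\end{document}
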